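# SEPARATION OF A SUBSPACE-SPARSE SIGNAL: ONE INEQUALITY FOR BOTH PURSUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganesh, Zhou and Ma proved that the classical coherence guarantees for greedy and convex sparse recovery persist when atoms are replaced by subspaces. We give a simpler proof, in which one inequality comparing two decompositions serves both algorithms. When the second decomposition is zero, the inequality says that the greedy step is correct. When it is a minimizer of the convex program, the inequality says that the error vanishes. The error bounds under noise, with their original constants, need only the expansion of a square in addition. The proof uses no matrices and no outside results.

***Index Terms***— block sparsity, subspace incoherence, greedy selection, convex relaxation.

## 1. INTRODUCTION

Greedy selection and $\ell^1$ minimization are different ways of finding a sparse representation, yet they succeed under the same coherence condition. Ganesh, Zhou and Ma [1] established this for signals

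$$y=\sum_{j=1}^m u_j,\qquad u_j\in S_j, \tag{1}$$

where $S_1,\dots,S_m\subseteq\mathbb R^d$ are known subspaces of arbitrary dimensions and at most $k$ components $u_j$ are nonzero. Their main result is that Subspace Matching Pursuit (SMP) and Subspace Base Pursuit (SBP) both recover the components if

$$k<\frac12\Big(1+\frac1\mu\Big), \tag{2}$$

where $\mu$ is the mutual subspace incoherence, and that both tolerate noise under stricter conditions. These statements are Theorems 1, 3, 4 and 5 of [1]. We prove all four, under the same numbers.

Earlier proofs of such guarantees take one of two routes. The first gives each algorithm its own argument, comparing correlations for the greedy method and studying the null space for the convex program [1, 2, 3]. The second treats both through Tropp's exact recovery condition [4], extended to blocks in [5]. It requires a pseudo-inverse and a bound on the inverse of a Gram matrix.

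In this paper we treat both algorithms at once without these tools. The usual analysis of $\ell^1$ minimization contains a difference of two $\ell^1$ norms, which is dropped because its sign is favorable. Our observation is that this term, if kept, is exactly what is needed to dominate the wrong subspaces in a greedy step.

## 2. SUBSPACE INCOHERENCE

Write $|\cdot|$ for Euclidean length and $\pi_i$ for the orthogonal projection onto $S_i$. The *mutual subspace incoherence* is the least $\mu\ge0$ such that $|\langle z,z'\rangle|\le\mu|z||z'|$ whenever $z\in S_j$, $z'\in S_i$ and $i\neq j$. Taking $z'=\pi_i z$ gives

$$|\pi_i z|\le\mu|z|,\qquad z\in S_j,\ j\ne i. \tag{3}$$

**Notation:** A *tuple* is a list $u=(u_1,\dots,u_m)$ with $u_j\in S_j$. Its sum is $\Sigma u\doteq\sum_j u_j$, its support is $\{j:u_j\neq0\}$, and $\|u\|_p$ is the $\ell^p$ norm of $(|u_1|,\dots,|u_m|)$. It is *$k$-sparse* if its support has at most $k$ elements. We set

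$$\gamma\doteq1-(2k-1)\mu,$$

so that (2) reads $\gamma>0$.

In [1], $u_j=A_jx_j$ for a basis $A_j$ of $S_j$, so recovering $u$ is the same as recovering the coefficients. The error of an estimate $v$ is measured there by $\sum_j(|u_j|-|v_j|)^2$. We bound $\|u-v\|_2^2$, which is at least as large.

**Lemma 1.** Let $u$ be a $k$-sparse tuple and $v$ any tuple. If $e_i$ is a longest component of $e\doteq u-v$, then

$$|\pi_i\Sigma e|\ \ge\ \gamma\|e\|_\infty+\mu\big(\|u\|_1-\|v\|_1\big). \tag{4}$$

*Proof.* Let $T$ be the support of $u$. The number $|e_j|+|u_j|-|v_j|$ is zero for $j\notin T$, and is at most $2|e_j|$ for $j\in T$. Summing over $j$,

$$\|e\|_1+\|u\|_1-\|v\|_1\le2\sum_{j\in T}|e_j|\le2k\|e\|_\infty. \tag{5}$$

By (3),

$$|\pi_i\Sigma e|\ge|e_i|-\mu\sum_{j\ne i}|e_j|=(1+\mu)\|e\|_\infty-\mu\|e\|_1. \tag{6}$$

Substitute the bound on $\|e\|_1$ from (5). □

This lemma is all we need for exact recovery and for support recovery. For the squared errors under noise, we also expand the squared length of the sum of an arbitrary tuple $e$:

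$$|\Sigma e|^2\ge\sum_j|e_j|^2-\mu\sum_{i\ne j}|e_i||e_j|=(1+\mu)\|e\|_2^2-\mu\|e\|_1^2. \tag{7}$$

From now on, $u$ denotes the true $k$-sparse tuple and $T$ its support.

## 3. SUBSPACE MATCHING PURSUIT

We state the greedy method of [1] in terms of tuples. Ties may be broken arbitrarily.

> **Algorithm 1** (SMP).
>
> **Input:** The subspaces, a signal $y$, and a tolerance $\epsilon\ge0$.
>
> **Initialize:** $\Lambda=\emptyset$, $v=0$, $r=y$.
>
> **While** $|r|>\epsilon$:
> 1. Add to $\Lambda$ an index $j$ maximizing $|\pi_jr|$.
> 2. Let $v$ minimize $|y-\Sigma v|$ among tuples supported in $\Lambda$.
> 3. Set $r=y-\Sigma v$.
>
> **Output:** $\Lambda$ and $v$.

By Pythagoras, step 1 is the same as minimizing $|r-\pi_jr|$, which is the rule in [1]. Step 2 ensures that $\pi_jr=0$ for $j\in\Lambda$. The version in [1] also allows at most $k$ iterations. This makes no difference, since we show that the loop ends after $|T|\le k$ of them.

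**Theorem 1.** If $y=\Sigma u$ and (2) holds, then SMP with $\epsilon=0$ stops after $|T|$ iterations with $\Lambda=T$ and $v=u$.

*Proof.* Suppose that $\Lambda\subseteq T$, as is true initially. Then $e\doteq u-v$ is supported in $T$, and $r=\Sigma e$. If $e\ne0$, a longest component $e_i$ has $i\in T$. Lemma 1 for the pair $(e,0)$ gives the first of the following bounds, and (3) gives the second:

$$|\pi_i\Sigma e|\ge\gamma\|e\|_\infty+\mu\|e\|_1,\qquad |\pi_j\Sigma e|\le\mu\|e\|_1\quad(j\notin T). \tag{8}$$

So $r\ne0$, and the next index lies in $T$. It is new, because $\pi_jr=0$ for $j\in\Lambda$ while $\pi_ir\neq0$. Thus $\Lambda$ grows inside $T$ until $e=0$. At that point $r=0$ and $v=u$, which forces $\Lambda=T$. □

In [1], uniqueness under (2) is obtained through a lower bound on the spark of the subspaces. The proof above does not rely on uniqueness, and Lemma 1 gives it directly.

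**Theorem 2.** Under (2), two $k$-sparse tuples with the same sum are equal.

*Proof.* Name them $u$ and $v$ so that $\|u\|_1\ge\|v\|_1$. Then (4) gives $0\ge\gamma\|u-v\|_\infty$. □

Now let $y=\Sigma u+n$ with $|n|\le\epsilon$. If $u=0$, SMP returns $0$ at once. Otherwise, put $w\doteq\min_{j\in T}|u_j|$. The gap between the two bounds in (8) absorbs the noise.

**Theorem 3.** Suppose that $\gamma w>2\epsilon$, that is,

$$k<\frac{1+\mu}{2\mu}-\frac{\epsilon}{\mu w}. \tag{9}$$

Then SMP with tolerance $\epsilon$ stops after $|T|$ iterations, its output $v$ has support $\Lambda=T$, and

$$\|u-v\|_2^2\le\frac{\epsilon^2}{1-(k-1)\mu}. \tag{10}$$

*Proof.* Again let $e=u-v$, so that $r=\Sigma e+n$, and let $e_i$ be a longest component. While $\Lambda\subsetneq T$, we have $e_j=u_j$ for some $j\in T$, so $\|e\|_\infty\ge w$. By (8), for every $j\notin T$,

$$|\pi_ir|\ge\gamma w+\mu\|e\|_1-\epsilon>\mu\|e\|_1+\epsilon\ge|\pi_jr|.$$

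Hence $|r|\geq|\pi_i r|>\epsilon$, and SMP adds an index from $T$, which is new as before.

Once $\Lambda=T$, let $P$ be the orthogonal projection onto $\sum_{j\in T}S_j$. Then $\Sigma v=Py=\Sigma u+Pn$, so both $r=n-Pn$ and $\Sigma e=-Pn$ have length at most $\epsilon$. In particular, SMP stops. Lemma 1 for $(e,0)$ gives $\|e\|_\infty\le\epsilon/\gamma<w$, so $v_j\ne0$ for every $j\in T$. Finally, insert the Cauchy–Schwarz bound $\|e\|_1^2\le k\|e\|_2^2$ into (7) to get (10). □

## 4. SUBSPACE BASE PURSUIT

The convex program of [1] is

$$(P_1)\qquad\min\|v\|_1\quad\text{subject to}\quad\Sigma v=y.$$

**Theorem 4.** If $y=\Sigma u$ and (2) holds, then $u$ is the unique solution of $(P_1)$.

*Proof.* If $\Sigma v=y$ and $\|v\|_1\le\|u\|_1$, then (4) gives $0\ge\gamma\|u-v\|_\infty$. □

For noisy data, the constraint is relaxed:

$$(P_{1,\delta})\qquad\min\|v\|_1\quad\text{subject to}\quad|y-\Sigma v|\le\delta.$$

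**Theorem 5.** Let $y=\Sigma u+n$ with $|n|\le\epsilon\le\delta$, and let $v$ solve $(P_{1,\delta})$. If (2) holds, then

$$\|u-v\|_\infty\le\frac{\epsilon+\delta}{1-(2k-1)\mu}. \tag{11}$$

If moreover $k<\frac14(1+\frac1\mu)$, then

$$\|u-v\|_2^2\le\frac{(\epsilon+\delta)^2}{1-(4k-1)\mu}. \tag{12}$$

*Proof.* Since $u$ is feasible, $\|v\|_1\le\|u\|_1$. Also, $e=u-v$ satisfies $|\Sigma e|\le\epsilon+\delta$. So (4) gives (11). By (5) and Cauchy–Schwarz,

$$\|e\|_1\le2\sum_{j\in T}|e_j|\le2\sqrt k\,\|e\|_2.$$

Inserting this into (7) gives (12). □

The bound (12) is the one stated in [1]. The bound (11), which is not in [1], gives stability throughout the range (2).

## 5. COMPARISONS

**Known ingredients.** Estimate (6) is the familiar diagonal dominance argument, and the greedy induction is the usual one [1, 2, 6]. Estimate (5) is a block form of a standard inequality, which appears with the norm difference retained in [3, Ch. 4]. Juditsky et al. [7] use conditions of the type (6) to obtain block error bounds similar to (11), and to analyze a different matching pursuit.

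Inequality (7) comes from Donoho, Elad and Temlyakov [6] and is also used in [1]. Deducing (12) from it by Cauchy–Schwarz follows the treatment of atoms in [8, Ch. 5], so we claim no new idea for the squared error bounds. For atoms, stability throughout (2) was proved by Cai, Wang and Xu [9].

The contribution here is the combined form (4), and the observation that its case $v=0$ is the greedy selection criterion. We are not aware of an earlier proof that proceeds in this way.

**Steps removed.**

- The proofs in [1] use the spark, a dictionary built from the error, and a chain of sets of alternative solutions. They also import from [6] a singular value bound and the solution of an auxiliary optimization problem. None of these is needed here.
- The unified proofs [4, 5] derive recovery by each algorithm from a condition on a pseudo-inverse, and then verify that condition by a Neumann series. For blocks, [5] also develops mixed matrix norms and assumes equal dimensions. The two displays (5) and (6) replace all of this.
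- The proofs in [10, 11] cover the convex program only. They pass through a null space characterization or a variant of it. The simplified proof in [12] covers the noiseless greedy method for atoms only, and passes through restricted isometry constants.
- The shortest earlier treatment we know is that for atoms in [3, Ch. 5]. It uses a recovery criterion for each algorithm and checks the two by separate coherence computations. The greedy argument here is of similar length, but the second criterion and the second computation disappear. Theorems 2 and 4 and the bound (11) are each one substitution into the inequality already used for SMP.

**Sharpness.** Sharing one inequality loses nothing, as the standard example [9, 12] shows. For $0\le\mu\le1/(2k-1)$, take $2k$ unit vectors $\phi_j$ with pairwise inner products $-\mu$, and let $S_j=\mathbb R\phi_j$. Put $u=(\phi_1,\dots,\phi_k,0,\dots,0)$. For $v=0$, both sides of (4) equal $1-(k-1)\mu$. For $v=(0,\dots,0,-\phi_{k+1},\dots,-\phi_{2k})$, both sides equal $\gamma$.

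## 6. CONCLUSION

Correct greedy selection, uniqueness of the sparse decomposition, and exactness of the convex relaxation are three instances of inequality (4). This accounts for their common threshold. Together with the expansion (7), the inequality yields all four recovery guarantees of [1], with unchanged hypotheses and constants.
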